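\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{nosep}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rey}{\mathcal{R}}
\newcommand{\Vis}{\mathcal{V}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{\bfseries Exact Learning from Unregistered Partial Self-supervision:\\ A One-Half Law}
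\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Partial self-supervision trains a reconstruction map on pairs formed by an undersampled input
scan and a second scan on a fixed supervision set. When the signal distribution is invariant
under a group of order $L$, a fraction $1/L$ of the rays is known to suffice, provided that the
object has the same pose in both scans. We ask what happens when it is moved by an unknown group
element in between. We characterize the supervision sets for which the full risk still has an
exact surrogate, and we construct this surrogate by Kergin interpolation on group orbits. It is
valid at every noise level and never estimates a pose. For these sets, $n$ training pairs give
excess risk $n^{-1+o(1)}$. For every other set, no method does better than
$n^{-O(1/\log\log n)}$, and this order is attained when the noise-free scans determine the pose.
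The admissible sets obey a one-half law: for large groups acting freely with sufficiently many
orbits, the second scan has to repeat at least a fraction $1/2-o(1)$ of the input rays, and for
all finite groups of planar rotations and reflections a fraction $1/2+o(1)$ suffices. We also
find the exact minimal number of supervised rays for two tomographic geometries.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the task of learning a reconstruction map for an undersampled inverse problem. An
image $x$ has the full measurement $z=Ax\in\R^M$, whose coordinates we call \emph{rays}. At
deployment one observes only
\begin{equation}\label{eq:ip}
y_I=z_I+\text{noise},
\end{equation}
where $z_I$ is the restriction of $z$ to a fixed set $I$ of rays. The aim is to learn the minimum
mean squared error (MMSE) estimator of $z$ from $y_I$ without ever observing $x$ or $z$. The
guiding example is computed tomography (CT) with few views or a coarse detector.

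\paragraph{Partial self-supervision:}
The ELIPPS framework of Walder, Haltmeier, Neumann, Gruber and Hwang \cite{elipps}, which extends
\cite{local}, supplements each training input by a second noisy scan $y_S$ on a fixed set $S$.
Suppose that a group $G$ of order $L$ permutes the rays and preserves both $I$ and the signal
distribution. If the transformed copies of $S$ cover all rays evenly, then on equivariant maps
the squared loss on $S$ reproduces the full risk, up to a factor and a constant. For a free
action, one ray from each orbit is enough. As in Noise2Noise \cite{n2n}, the argument needs the
two scans to be \emph{registered}: they must show the object in the same pose.

\paragraph{Unregistered pairs:}
The motivating application of \cite{elipps} puts this assumption in doubt. Parts on a conveyor
pass through a production setting and a calibration setting, and their distribution is invariant
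because they arrive in arbitrary orientation. If a part is put on the belt once for each scan,
the same mechanism also randomizes its relative orientation. The training data are then
\begin{equation}\label{eq:unreg}
(y_I,y_S)=\bigl(z_I+\text{noise},\ (T_gz)_S+\text{noise}\bigr),
\end{equation}
where the transformation $T_g$, $g\in G$, is unobserved and drawn anew for every part. Regression
on $y_S$ now learns only the group average of $z$. Aligning the scans first does not restore
exactness, because at a fixed noise level alignment errors keep a positive probability however
many parts are scanned. This leads to our question: \emph{is exact learning possible from
\eqref{eq:unreg}, and how large must $S$ be?}

\paragraph{Learning under unknown poses:}
The closest method we know is DeCoLearn \cite{decolearn}, which trains a registration network
together with the reconstruction network. It allows general deformations and is validated
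experimentally. Equivariant splitting \cite{splitting} divides a single scan, so that no
registration is needed; its guarantee concerns the estimator based on a part of that scan. See
\cite{survey} for a survey of such losses. In orbit recovery \cite{orbit,balanov}, invariant
moments are used to avoid pose estimation, and we use them for the same purpose. The unknown
there is one signal or a finite mixture. Random objects are treated in \cite{yun}, with known
relative orientations between the views of each object. In \eqref{eq:unreg} the distribution is
arbitrary and the relative orientation is unknown. We know of no earlier exact loss or lower
bound for this setting.

\paragraph{Main contributions:}
We show that the answer is governed by one finite linear-algebraic property of $S$, and we call
the sets that have it \emph{self-registering} (Definition~\ref{def:self}).

Specific results:
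(i) For self-registering sets, an explicit loss whose expectation is the full risk up to a
constant, for every invariant distribution and every noise level (Theorem~\ref{thm:loss}).
(ii) A dichotomy. Self-registering sets allow excess risk $n^{-1+o(1)}$. All other sets admit no
exact loss and no polynomial rate, and the resulting order $n^{-\Theta(1/\log\log n)}$ is sharp
when the noise-free scans determine the pose (Theorem~\ref{thm:rates}).
(iii) The one-half law. If a fraction $L^{-a}$ of the missing rays is supervised, then
asymptotically a fraction $2^{a-1}$ of the input rays must be repeated, and this is enough for
all cyclic and dihedral groups (Theorem~\ref{thm:half}). Thus symmetry saves a factor $L$ on the
overlap $I\cap S$ with registration, but only a factor two without it.
(iv) The smallest self-registering sets for the two CT tasks of \cite{elipps}. They contain about
$31\%$ of the sinogram, compared with about one eighth for registered scans
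(Proposition~\ref{prop:ct}).

\section{Learning from Unregistered Pairs}

\subsection{Preliminaries}

We write $Z=AX$ for the random full measurement and work throughout under the following
assumptions.

\begin{condition}\label{cond:main}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item $G$ is a group of $L\ge2$ permutations of $\{1,\dots,M\}$, acting by
$(T_gz)_i=z_{g^{-1}i}$.
\item The input set $I$ and its complement $J$ are nonempty unions of orbits. The supervision set
$S\subseteq\{1,\dots,M\}$ is arbitrary.
\item\label{cond:prior} $\KK\subseteq\R^M$ is a compact invariant set with nonempty interior. The
law $\pi$ of $Z$ is an unknown element of the set $\mathcal P$ of invariant probability measures
on $\KK$.
\item With $U=Z_I$ and $V=(T_\Gamma Z)_S$, one observes $Y_I=U+\epsilon_I$ and
$Y_S=V+\tau\epsilon_S$. Here $\Gamma$ is uniform on $G$, the vectors $\epsilon_I,\epsilon_S$ are
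standard normal, $Z,\Gamma,\epsilon_I,\epsilon_S$ are independent, and $\tau>0$ is known.
\end{enumerate}
\end{condition}

Unit input noise is a choice of scale. We also write $T_g$ for the action on $\R^I$. An orbit is
\emph{free} if it has $L$ elements. Fix $B\ge1$ with $\KK\subseteq[-B,B]^M$. Up to the end of
Section~\ref{sec:rates}, the positive constants $c,C$ depend only on $G,I,S,\KK,\tau$ and may
change from line to line.

\begin{definition}[Exact loss]\label{def:exact}
An \emph{exact loss} on a class of maps $f\colon\R^I\to\R^M$ assigns to each $f$ a measurable
function $\ell_f$ such that, for every $\pi\in\mathcal P$, the variable $\ell_f(Y_I,Y_S)$ is
square-integrable and $\E_\pi\ell_f(Y_I,Y_S)-\E_\pi\|f(Y_I)-Z\|^2$ does not depend on $f$.
\end{definition}

We write $u=z_I$ for the input variables and $\Rey p=L^{-1}\sum_g p\circ T_g$ for the group
average of a polynomial $p$. For a polynomial $P(u,v)$ on $\R^I\times\R^S$, invariance of $\pi$
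gives
\begin{equation}\label{eq:M}
\E_\pi P(U,V)=\E_\pi(\mathcal MP)(Z),\qquad
(\mathcal MP)(z):=\frac1{L^2}\sum_{g,g'\in G}P\bigl((T_gz)_I,(T_{g'}z)_S\bigr).
\end{equation}
The moments of the data are therefore described by the range of $\mathcal M$, which is
\[
\Vis=\operatorname{span}\bigl\{\Rey p\cdot\Rey p':\ p\in\R[u],\ p'\in\R[z_S]\bigr\}.
\]
This is a graded space of invariant polynomials. It is closed under multiplication by invariant
polynomials in $u$.

\begin{definition}[Self-registering set]\label{def:self}
The set $S$ is \emph{self-registering} if $\Rey(z_ju^\beta)\in\Vis$ for all $j\in J$ and all
multi-indices $\beta$ with $|\beta|<L$.
\end{definition}

This property depends neither on $\KK$ nor on $\tau$. The case $\beta=0$ forces $S$ to meet every
orbit in $J$.

\begin{proposition}[A simple design]\label{prop:simple}
If $S$ meets every orbit in $J$ and omits at most one ray of each orbit in $I$, then $S$ is
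self-registering.
\end{proposition}

\begin{proof}
Since $\Rey(p\circ T_g)=\Rey p$, we may assume $j\in S$. An omitted input variable equals the sum
over its orbit, which is invariant, minus variables from $S$. Hence
$u^\beta=\sum_ip_ip_i'$ with invariant $p_i\in\R[u]$ and $p_i'\in\R[z_S]$, and
$\Rey(z_ju^\beta)=\sum_ip_i\Rey(z_jp_i')\in\Vis$.
\end{proof}

We use standard properties of the multivariate Hermite polynomials $\He_\alpha$. They are
orthogonal for the standard Gaussian measure $\gamma$, with squared norms $\alpha!$, and
\begin{equation}\label{eq:hermite}
e^{\langle y,u\rangle-\|u\|^2/2}=\sum_\alpha\frac{u^\alpha}{\alpha!}\He_\alpha(y),\qquad
\He_\alpha(u+y)=\sum_{\beta\le\alpha}\binom\alpha\beta u^{\alpha-\beta}\He_\beta(y).
\end{equation}
Given a polynomial $P(u,v)$, let $\widehat P$ arise by replacing each $u^\alpha v^\beta$ with
$\He_\alpha(Y_I)\,\tau^{|\beta|}\He_\beta(Y_S/\tau)$. Let $\|P\|_1$ be the sum of the absolute
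values of the coefficients. The second identity in \eqref{eq:hermite} gives, for $d\ge1$ and
$\deg P\le d$,
\begin{equation}\label{eq:unbiased}
\E\widehat P=\E P(U,V),\qquad \E\widehat P^2\le C^d\,d!\,\|P\|_1^2 .
\end{equation}
For fixed $b>0$ and multi-indices with a fixed number $m$ of entries, the multinomial theorem
gives
\begin{equation}\label{eq:tail}
\sum_{|\alpha|>d}\frac{b^{2|\alpha|}}{\alpha!}=\sum_{k>d}\frac{(mb^2)^k}{k!}\le\frac{C^d}{d!}.
\end{equation}

\subsection{An exact loss}\label{sec:loss}

The only difficult part of the risk is the correlation between the prediction and the missing
rays. To estimate it, we need the prediction in the unknown pose of the second scan. We obtain it
by interpolating over all $L$ poses at once. The interpolant must remain regular when poses
become indistinguishable, and Kergin interpolation \cite{kergin}, in the integral form of
Micchelli \cite{micchelli}, has this property.

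Enumerate $G=\{g_0,\dots,g_{L-1}\}$. Let $\Sigma_k=\{t\in[0,1]^{k+1}:t_0+\dots+t_k=1\}$, with the
measure $dt_1\cdots dt_k$ (a unit mass if $k=0$), and put $W_t=\sum_{i\le k}t_iT_{g_i}$. For a
smooth function $F\colon\R^I\to\R$ and $u,x\in\R^I$ define
\begin{equation}\label{eq:kergin}
K_F(u,x)=\sum_{k=0}^{L-1}\int_{\Sigma_k}
D^kF(W_tu)\bigl[x-T_{g_0}u,\dots,x-T_{g_{k-1}}u\bigr]\,dt
=:\sum_{|\beta|<L}c_{F,\beta}(u)\,x^\beta .
\end{equation}

\begin{lemma}[Kergin interpolation on an orbit]\label{lem:kergin}
$K_F(u,T_gu)=F(T_gu)$ for all $u\in\R^I$ and $g\in G$.
\end{lemma}

\begin{proof}
Let first $F(x)=\psi(\langle w,x\rangle)$ with a univariate polynomial $\psi$, and put
$\lambda_i=\langle w,T_{g_i}u\rangle$. By the Hermite--Genocchi formula for divided differences,
\[
K_F(u,x)=\sum_{k<L}\psi[\lambda_0,\dots,\lambda_k]\prod_{i<k}\bigl(\langle w,x\rangle-\lambda_i\bigr).
\]
This is Newton's interpolation formula, which reproduces $\psi$ at every node, also if nodes
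repeat. Such functions $F$ span all polynomials, and polynomials are dense in $C^{L-1}$ on a
closed ball containing the orbit of $u$.
\end{proof}

The degree $L-1$ is the classical bound for coinvariants \cite{schmid,kohls}. What matters here
is that \eqref{eq:kergin} is explicit and evaluates $F$ only at contractions of $u$.

Now let $S$ be self-registering, and fix polynomials $P_{j,\beta}$ with
$\mathcal MP_{j,\beta}=\Rey(z_ju^\beta)$. By averaging, we may take them invariant in their first
argument. For $j\in J$ put
\begin{equation}\label{eq:Psi}
\Psi_{j,F}(u,v)=\sum_{|\beta|<L}c_{F,\beta}(u)\,P_{j,\beta}(u,v).
\end{equation}

\begin{lemma}[Registration in the mean]\label{lem:mean}
$\E_\pi\Psi_{j,F}(U,V)=\E_\pi[Z_jF(U)]$ for every $\pi\in\mathcal P$.
\end{lemma}

\begin{proof}
Invariance in the first argument gives
$\E[P_{j,\beta}(U,V)\mid Z]=(\mathcal MP_{j,\beta})(Z)=L^{-1}\sum_g(T_gZ)_j(T_gU)^\beta$. By
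\eqref{eq:kergin} and Lemma~\ref{lem:kergin},
\[
\E[\Psi_{j,F}(U,V)\mid Z]=\frac1L\sum_g(T_gZ)_j\,K_F(U,T_gU)=\frac1L\sum_g(T_gZ)_j\,F(T_gU).
\]
Since $\pi$ is invariant, each summand has expectation $\E_\pi[Z_jF(U)]$.
\end{proof}

\begin{theorem}[Exact learning from unregistered pairs]\label{thm:loss}
Let $S$ be self-registering. For every smooth $f\colon\R^I\to\R^M$ whose derivatives of each order
grow at most polynomially, the function $\ell_f$ in \eqref{eq:loss} has polynomial growth and
satisfies
\[
\E_\pi\ell_f(Y_I,Y_S)=\E_\pi\|f(Y_I)-Z\|^2-\E_\pi\|Z\|^2\qquad\text{for all }\pi\in\mathcal P .
\]
\end{theorem}

\begin{proof}
Let $\xi$ be an independent standard normal vector in $\R^I$ and put $F_j(u)=\E f_j(u+\xi)$, so
that $\E[Z_jf_j(Y_I)]=\E[Z_jF_j(U)]$. Define the commuting operators
$\mathcal D_i\psi=y_i\psi-\partial_i\psi$. Stein's identity \cite{stein} reads
\begin{equation}\label{eq:stein}
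\E\,(\mathcal D_i\psi)(u+\epsilon_I)=u_i\,\E\,\psi(u+\epsilon_I).
\end{equation}
In particular $\E(\mathcal D_if_i)(Y_I)=\E[Z_if_i(Y_I)]$ for $i\in I$.

Let $j\in J$. By \eqref{eq:kergin} and \eqref{eq:Psi}, $\Psi_{j,F_j}$ is a finite linear
combination of terms
\begin{equation}\label{eq:term}
u^\alpha v^\beta\int_{\Sigma_k}(\partial^\nu F_j)(W_tu)\,dt .
\end{equation}
The matrix $W_t$ is a convex combination of orthogonal matrices, so $\mathrm{Id}-W_tW_t^\top$ is
positive semidefinite. Define
\[
\psi_t(y)=\E\,(\partial^\nu f_j)\bigl(W_ty+(\mathrm{Id}-W_tW_t^\top)^{1/2}\xi\bigr).
\]
The vector $W_t\epsilon_I+(\mathrm{Id}-W_tW_t^\top)^{1/2}\xi$ is standard normal. Therefore
$\E\psi_t(u+\epsilon_I)=(\partial^\nu F_j)(W_tu)$. By \eqref{eq:stein} and the independence of the
two noises, the function
\[
\tau^{|\beta|}\He_\beta(y_S/\tau)\int_{\Sigma_k}(\mathcal D^\alpha\psi_t)(y_I)\,dt
\]
has conditional expectation \eqref{eq:term} given $(U,V)=(u,v)$. Make this replacement in every
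term of $\Psi_{j,F_j}$ and call the result $\widetilde\Psi_j$. Lemma~\ref{lem:mean} gives
$\E\widetilde\Psi_j(Y_I,Y_S)=\E[Z_jf_j(Y_I)]$. Hence
\begin{equation}\label{eq:loss}
\ell_f(y_I,y_S)=\|f(y_I)\|^2-2\sum_{i\in I}(\mathcal D_if_i)(y_I)
-2\sum_{j\in J}\widetilde\Psi_j(y_I,y_S)
\end{equation}
has the stated expectation. Each derivative of $\psi_t$ grows at most polynomially, uniformly in
$t$. This justifies the interchanges of integrals and proves the growth bound.
\end{proof}

\begin{remark}[A single reflection]\label{rem:two}
Let $G=\{\mathrm{Id},T\}$ and $I\subseteq S$. Write $y^\pm=(y\pm Ty)/2$, let $Y'$ be the
restriction of $Y_S$ to $I$, and draw $t$ uniformly from $[-1,1]$. By the fundamental theorem of
calculus,
\[
\tfrac12\bigl(f(Y_I)+f(TY_I)\bigr)+Df\bigl(Y_I^++tY_I^-+\sqrt{1-t^2}\,\xi^-\bigr)\,(Y')^-
\]
has conditional expectation $(F_j(T_\Gamma U))_j$ given $(Z,\Gamma)$. One Jacobian--vector
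product thus transfers the prediction to the unknown pose without bias, however noisy $Y'$ is.
\end{remark}

\begin{remark}[Photon counts]\label{rem:poisson}
Theorem~\ref{thm:loss} also holds if $Z\ge0$ is the vector of expected counts and the scans are
conditionally independent Poisson vectors with means $U$ and $\lambda V$, for any known
$\lambda>0$. The function $F_j(u)=\E f_j(\mathrm{Poi}(u))$ extends to an entire function, and four
replacements are needed in the proof. Derivatives of $f_j$ become forward differences. The
operator $\mathcal D_i$ becomes $\psi\mapsto y_i\psi(y-e_i)$. The monomial $v^\beta$ is estimated
by a falling factorial divided by $\lambda^{|\beta|}$. Finally, a Poisson vector with mean $W_tu$
is obtained by moving each detected photon, independently, from its ray $i$ to the ray $g_ki$ with
probability $t_k$.
\end{remark}

\subsection{The price of insufficient overlap}\label{sec:rates}

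Let $h_\pi(y)=\E_\pi[Z\mid Y_I=y]$. The minimax excess risk is
\[
\mathcal E_n=\inf_{\hat h}\sup_{\pi\in\mathcal P}\E_\pi\|\hat h(Y_I)-h_\pi(Y_I)\|^2 ,
\]
where $\hat h$ is computed from $n$ independent training pairs and $Y_I$ is a new input.

\begin{theorem}[Dichotomy]\label{thm:rates}
The following hold, with the rates valid for all sufficiently large $n$.
\begin{enumerate}[label=(\alph*)]
\item If $S$ is self-registering, then $\mathcal E_n\le n^{-1+C/\log\log n}$.
\item Otherwise there is no exact loss, even on the class of equivariant polynomial maps, and
$\mathcal E_n\ge n^{-C/\log\log n}$.
\item If $S$ meets every orbit in $J$, and $(T_gz)_{I\cap S}\ne z_{I\cap S}$ for all $z\in\KK$ and
$g\ne1$, then $\mathcal E_n\le n^{-c/\log\log n}$.
\end{enumerate}
\end{theorem}

The second hypothesis in (c) says that the noise-free scans determine the pose. A single common
ray suffices for this if the $L$ values on its orbit are always distinct. When (b) and (c) both
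apply, reaching excess risk $\varepsilon$ takes
$(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$ pairs. Aragam and Tai \cite{aragam} found this
order earlier for the problem of separating two Gaussian-smoothed mixture components. Our proof
uses Hermite expansions and moment matching, as surveyed in \cite{wuyang}.

Put $Z_0=1$ and $m_{j,\alpha}=\E_\pi[Z_jU^\alpha]$ for $0\le j\le M$.

\begin{lemma}[From moments to the regression function]\label{lem:moments}
Let $d\ge1$ and $n\ge3$. From any estimators $\hat m_{j,\alpha}$, $|\alpha|\le d$, one can compute
$\hat h$ with
\[
\E\|\hat h(Y_I)-h_\pi(Y_I)\|^2\le e^{C\sqrt{\log n}}\Delta+\frac Cn,\qquad
\Delta:=\sum_{j=0}^M\sum_{|\alpha|\le d}\frac{\E(\hat m_{j,\alpha}-m_{j,\alpha})^2}{\alpha!}
+\frac{C^d}{d!}.
\]
\end{lemma}

\begin{proof}
Let $\phi_j=\sum_\alpha m_{j,\alpha}\He_\alpha/\alpha!$. By \eqref{eq:hermite},
$\phi_j(y)=\E[Z_je^{\langle y,U\rangle-\|U\|^2/2}]$. Hence $\phi_0$ is the density of $Y_I$ with
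respect to $\gamma$, and $h_{\pi,j}=\phi_j/\phi_0$. Let $\hat\phi_j$ be the series with estimated
coefficients, truncated at degree $d$. By orthogonality and \eqref{eq:tail},
$\sum_j\E\|\hat\phi_j-\phi_j\|_{L^2(\gamma)}^2\le\Delta$.

Let $\hat h_j$ be $\hat\phi_j/\hat\phi_0$ clipped to $[-B,B]$, and zero where $\hat\phi_0=0$. It
minimizes $|x\hat\phi_0-\hat\phi_j|$ over $x\in[-B,B]$. With
$r_j=|\hat\phi_j-\phi_j|+B|\hat\phi_0-\phi_0|$, we obtain
\[
\phi_0\,|\hat h_j-h_{\pi,j}|\le|\hat h_j\hat\phi_0-\hat\phi_j|+r_j
\le|h_{\pi,j}\hat\phi_0-\hat\phi_j|+r_j\le2r_j .
\]
A centred ball of radius $C\sqrt{\log n}$ contains $Y_I$ with probability at least $1-1/n$. On
this ball $\phi_0\ge e^{-C\sqrt{\log n}}$, and we integrate
$\phi_0|\hat h_j-h_{\pi,j}|^2\le4r_j^2/\phi_0$ against $\gamma$. Outside it we use
$|\hat h_j-h_{\pi,j}|\le2B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
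In (a) and (c), each $m_{j,\alpha}$ with $|\alpha|\le d$ is estimated by the sample mean of
$\widehat P$ for a suitable polynomial $P$. For $j=0$ take $P=u^\alpha$, and for $j\in I$ take
$P=u_ju^\alpha$.

(a) For $j\in J$ take $P=\Psi_{j,F}$ with $F=u^\alpha$. This is unbiased by Lemma~\ref{lem:mean},
and $\deg P\le|\alpha|+C$. The rows of $W_t$ are probability vectors, so the substitution
$u\mapsto W_tu$ does not increase $\|\cdot\|_1$. Thus $\|P\|_1\le Cd^L$. By \eqref{eq:unbiased} and
$|\alpha|!\le|I|^{|\alpha|}\alpha!$, we have $\E\widehat P^2\le C^d\alpha!$. Hence
$\Delta\le C^d(1/n+1/d!)$. The least $d$ with $d!\ge n$ is $O(\log n/\log\log n)$, and
Lemma~\ref{lem:moments} gives the claim.

(c) Put $\Theta(u,v)=\prod_{g\ne1}\|v_{I\cap S}-(T_gu)_{I\cap S}\|^2$. If $\Gamma\ne1$, then
$\Theta(U,V)=0$. If $\Gamma=1$, then by compactness $\Theta(U,V)$ lies in a fixed interval
$[\theta_0,\theta_1]$ with $\theta_0>0$. So $\Theta_d=1-(1-\Theta/\theta_1)^d$ differs from the
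indicator of $\{\Gamma=1\}$ by at most $e^{-cd}$. For $j\in S\cap J$ take
$P=L\,\Theta_d\,v_ju^\alpha$. Its bias is at most $LB^{|\alpha|+1}e^{-cd}$, its degree is at most
$Cd$, and $\|P\|_1\le C^d$. By invariance, every moment with $j\in J$ equals one of these, with
the entries of $\alpha$ permuted. Consequently
$\Delta\le Ce^{-cd}+(Cd)^{Cd}/n+C^d/d!$. Take $d=\lfloor c'\log n/\log\log n\rfloor$ with $c'$ so
small that $(Cd)^{Cd}\le\sqrt n$, and apply Lemma~\ref{lem:moments}.

(b) \emph{Step 1: two priors.}
Choose $p_0=\Rey(z_ju^\beta)\notin\Vis$, of degree $d_0\ge1$. Some linear functional $\Lambda$ on
the homogeneous invariants of degree $d_0$ vanishes on those in $\Vis$ and has $\Lambda p_0=1$.
Extend it to all polynomials $p$ by applying it to the part of degree $d_0$ of $\Rey p$. Then
$\Lambda\circ\Rey=\Lambda$ and $\Lambda1=0$, and $\Lambda$ vanishes on $\Vis$ because $\Vis$ is
graded.

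Let $\pi_0$ be the uniform law on $\KK$ and let $d\ge d_0$. Expand a polynomial $p$ of degree at
most $d$ in the tensor Legendre polynomials of a fixed cube in $\KK$, normalized to have maximum
one on the cube. Each coefficient is at most $C(2d+1)^M\|p\|_{L^1(\pi_0)}$ in absolute value, and
each of these basis polynomials has $\|\cdot\|_1\le C^d$. Hence
$|\Lambda p|\le C\|p\|_1\le C^d\|p\|_{L^1(\pi_0)}$. By the Hahn--Banach theorem there is a function
$\psi$ with $|\psi|\le1/2$ and
\[
\int p\,\psi\,d\pi_0=\eta_d\,\Lambda p\quad\text{for }\deg p\le d,\qquad\eta_d:=C^{-d}.
\]
Averaging over $G$ makes $\psi$ invariant and preserves both properties. Thus
$\pi_\pm=(1\pm\psi)\pi_0$ belong to $\mathcal P$, and
\begin{equation}\label{eq:gap}
\E_+[Z_jU^\beta]-\E_-[Z_jU^\beta]=2\eta_d .
\end{equation}

\emph{Step 2: the training data are close.}
Let $\PP_0,\PP_\pm$ be the laws of one training pair. They satisfy
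$\frac12\PP_0\le\PP_\pm\le\frac32\PP_0$. By \eqref{eq:M}, the moments of $(U,V)$ under $\pi_+$ and
$\pi_-$ agree up to degree $d$. Expand the densities of $(Y_I,Y_S/\tau)$ with respect to the
Gaussian measure by \eqref{eq:hermite}. By \eqref{eq:tail}, their distance in $L^2$, and hence in
$L^1$, is at most $\varepsilon_d:=(C^d/d!)^{1/2}$. Since $|\PP_+-\PP_-|\le\PP_0$, the
Cauchy--Schwarz inequality yields, for every statistic $\varphi$,
\begin{equation}\label{eq:close}
|\E_+\varphi-\E_-\varphi|\le\|\varphi\|_{L^2(\PP_0)}\,\varepsilon_d^{1/2}.
\end{equation}
Note that $\varepsilon_d^{1/2}/\eta_d\to0$ as $d\to\infty$.

\emph{Step 3: no exact loss.}
The polynomial map $f(y)=L^{-1}\sum_g\He_\beta(T_gy)\,T_g^{-1}e_j$ is equivariant, and
$\E_\pi\langle f(Y_I),Z\rangle=\E_\pi[Z_jU^\beta]$. Given an exact loss, the statistic
$\varphi=(\ell_{-f}-\ell_f)/4$ would lie in $L^2(\PP_0)$ and have expectation $\E_\pi[Z_jU^\beta]$
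for every $\pi$. For large $d$ this contradicts \eqref{eq:gap} and \eqref{eq:close}.

\emph{Step 4: the rate.}
Write $h_\pm=h_{\pi_\pm}$. Then $\E_\pm[Z_jU^\beta]=\E_\pm[(h_{\pm,j}\He_\beta)(Y_I)]$. Applying
\eqref{eq:close} to $\varphi=h_{-,j}\He_\beta$ and using \eqref{eq:gap}, we get
\[
2\eta_d\le C\|h_+-h_-\|_{L^2(\PP_0)}+C\varepsilon_d^{1/2}.
\]
For large $d$, every function $h$ therefore satisfies
\[
\|h-h_+\|^2_{L^2(\PP_+)}+\|h-h_-\|^2_{L^2(\PP_-)}\ge\tfrac14\|h_+-h_-\|^2_{L^2(\PP_0)}\ge c\,\eta_d^2 .
\]
Take the least $d\ge d_0$ with $n\varepsilon_d\le1$. It tends to infinity and is
$O(\log n/\log\log n)$. The minimum of the measures $\PP_+^{\otimes n}$ and $\PP_-^{\otimes n}$ has
mass at least $1/2$. Integrating the last display against it, with $h=\hat h$, gives
$\mathcal E_n\ge c\,\eta_d^2\ge n^{-C/\log\log n}$.
\end{proof}

\begin{remark}[Comparison with registered pairs]\label{rem:registered}
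For registered pairs, the choice $P=v_ju^\alpha$ gives the rate in (a) whenever $S$ meets every
orbit in $J$. For such sets, the slowdown in (b) is due entirely to the unknown pose.
\end{remark}

\subsection{Size of the overlap}\label{sec:half}

By Theorems~\ref{thm:loss} and~\ref{thm:rates}, the existence of an exact loss and of a polynomial
rate are both equivalent to $S$ being self-registering. We now ask how small such a set can be.
Let
\[
\rho_I=|S\cap I|/|I|,\qquad\rho_J=|S\cap J|/|J|
\]
be the fractions of repeated input rays and of supervised missing rays. For a free action, the
registered design of \cite{elipps} has $\rho_I=\rho_J=1/L$.

\begin{theorem}[One-half law]\label{thm:half}
Suppose that all orbits are free, and let $0\le a<1$.
\begin{enumerate}[label=(\alph*)]
\item Let $G$ be any group of order $L\ge4$, put $k=\lfloor\log_2L\rfloor-1$, and let $I$ contain
at least $k$ orbits. Every self-registering set with $\rho_J\le L^{-a}$ has
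$\rho_I\ge2^{a-1-3/k}$.
\item For every $\eta>0$ there is $L_0=L_0(a,\eta)$ with the following property. If $G$ is cyclic
or dihedral of order $L\ge L_0$, then for any number of orbits there is a self-registering set
with $\rho_J\le L^{-a}$ and $\rho_I\le2^{a-1}+\eta$.
\end{enumerate}
\end{theorem}

For $a=0$, the theorem says that about half of the input must be measured again even when every
missing ray is supervised. The constant has a simple explanation. A typical monomial of degree
somewhat below $\log_2L$ has too few factors to be reduced by invariants, so it has to be moved
into $S$ as a whole. There are $L\rho_J$ admissible moves, each succeeding with frequency about
$\rho_I^{\log_2L}$. The next lemma makes this count precise. The harder direction is to show that
the degrees between $\log_2L$ and $L-1$ cost almost nothing more.

\begin{lemma}[Counting invariants]\label{lem:count}
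Let $S$ be self-registering and $1\le k<L$. Let $O_0\subseteq J$ and $O_1,\dots,O_k\subseteq I$ be
distinct free orbits, and put $s_i=|S\cap O_i|$. Then
\begin{equation}\label{eq:count}
s_0s_1\cdots s_k\ge L^k-(2^k-1)L^{k-1}.
\end{equation}
Moreover, $s_0s_1\ge|O_1|-1$ holds also if $O_1$ is not free.
\end{lemma}

\begin{proof}
Consider the invariants that have degree one in the variables of each $O_i$ and involve no other
variables. Their dimension is the number of orbits on $O_0\times\dots\times O_k$, namely $L^k$,
and by assumption they lie in $\Vis$. Since $\Rey$ preserves the degree in each orbit, they are
spanned by the products $\Rey m\cdot\Rey m'$ in which the monomials $m\in\R[u]$ and $m'\in\R[z_S]$
together contain exactly one variable from each $O_i$. There are at most $s_0\cdots s_k$ such
products with $m=1$. If $m$ uses a given set of $r\ge1$ input orbits, there are at most $L^{r-1}$
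possibilities for $\Rey m$ and $L^{k-r}$ for $\Rey m'$. Summing over the $2^k-1$ nonempty sets
gives \eqref{eq:count}. For $k=1$ and arbitrary $O_1$, the dimension is $|O_1|$, and at most one
product has $m\ne1$.
\end{proof}

For the construction we need a fact about subset sums. A \emph{zero-sum set} of a sequence
$(\chi_i)$ in $\Z_q$ is a nonempty index set over which the terms sum to zero. The threshold
$\log_2q$ for independent uniform terms goes back to Erd\H{o}s and R\'enyi \cite{erdos}. We need
it for terms whose distributions are chosen adaptively.

\begin{lemma}[Zero sums in adaptive sequences]\label{lem:zerosum}
For $0<\delta<1$ there is an integer $C_\delta$ with the following property. Let $q\ge2$ and
$\kappa=\lceil\log_2q\rceil+C_\delta$, and let $\chi_1,\dots,\chi_\kappa$ be random elements of
$\Z_q$ with $\PP(\chi_i=x\mid\chi_1,\dots,\chi_{i-1})\le1/(\delta q)$ for all $i$ and $x$. Then,
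with positive probability, the sequence has two distinct zero-sum sets.
\end{lemma}

\begin{proof}
Given the sequence, let $\mu_i$ be the law of the sum over a uniformly random subset of its first
$i$ terms. Thus $\mu_i=\frac12(\mu_{i-1}+\mu_{i-1}(\cdot-\chi_i))$. Write $\hat\mu_i$ for the Fourier
transform, normalized by $\hat\mu_i(0)=1$, and put
$\Phi_i=\sum_\zeta|\hat\mu_i(\zeta)|^2=q\sum_x\mu_i(x)^2$. Then $\Phi_0=q$ and
\[
\E\Phi_i=\tfrac12\E\Phi_{i-1}+\tfrac q2\,\E\sum_x\mu_{i-1}(x)\mu_{i-1}(x-\chi_i)
\le\tfrac12\E\Phi_{i-1}+\tfrac1{2\delta}.
\]
Hence $\E\Phi_{i_0}\le2/\delta$ for $i_0=\lceil\log_2q\rceil$.

Let $Q=\lceil4/\delta\rceil!$ and $H=Q\Z_q$, a subgroup of index at most $Q$. A frequency $\zeta$
outside $H^\perp=\{\zeta:Q\zeta=0\}$ has order greater than $4/\delta$. The proportion of
$x\in\Z_q$ for which $\zeta x/q$ is within $\delta/8$ of an integer is then at most $\delta/2$. So,
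with conditional probability at least $1/2$, the factor $\cos^2(\pi\zeta\chi_i/q)$ by which
$|\hat\mu_{i-1}(\zeta)|^2$ is multiplied is at most $1-\delta^2/16$. For $\mu=\mu_{i_0+r}$ this
gives
\[
\E\sum_{\zeta\notin H^\perp}|\hat\mu(\zeta)|^2\le\frac2\delta\Bigl(1-\frac{\delta^2}{32}\Bigr)^r=:\sigma_r .
\]

Next, $\mu(H)\ge2^{-Q}$ (compare \cite{olson}). To see this, follow the image of $\mu_i$ in
$\Z_q/H$, whose support always contains zero. If a step leaves the support unchanged, each
positive mass becomes an average of two positive masses, so the least one does not decrease.
Otherwise the least positive mass is at worst halved, and this happens fewer than $Q$ times. By
Parseval's identity,
\[
\sum_{\zeta\notin H^\perp}|\hat\mu(\zeta)|^2
=q\sum_x\Bigl(\mu(x)-\frac{\mu(x+H)}{|H|}\Bigr)^2\ge4^{-Q}\,\frac{|H\setminus\supp\mu|}{q}.
\]

Now consider the following $2Q$ terms. They contain at most $4Q^2$ runs of consecutive terms.
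Conditioning on everything before the last term of a run shows that its sum $s$ satisfies
$\PP(-s\in H\setminus\supp\mu)\le4^Q\sigma_r/\delta$. Choose $r$, depending only on $\delta$, with
$4Q^2\,4^Q\sigma_r<\delta$. With positive probability, every run with sum $s\in H$ then has
$-s\in\supp\mu$, and so extends to a zero-sum set by indices at most $i_0+r$. By the pigeonhole
principle, each of the two blocks of $Q$ terms contains a run with sum in $H$. This gives two
distinct zero-sum sets, with $C_\delta=r+2Q$.
\end{proof}

Let now $G$ be cyclic or dihedral and act freely, with rotation subgroup $\Z_q$, where
$q\in\{L,L/2\}$. Choose a base ray in each $\Z_q$-orbit $o$. Every ray then has a \emph{position}
$x\in\{0,\dots,q-1\}$, and rotations shift all positions cyclically. We write $u_{o,x}$ for the
input variables. Fix $\delta$, let $\kappa$ be as in Lemma~\ref{lem:zerosum}, and put
$w=\lceil\delta q\rceil$. A monomial in $u$ is \emph{localized} if fewer than $\kappa$ of its
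factors, counted with multiplicity, have position at least $w$.

The next proof uses the classical link between invariants and zero sums \cite{schmid}, together
with the idea of the lex game of Felszeghy, R\'ath and R\'onyai \cite{lex}.

\begin{lemma}[Localized generators]\label{lem:local}
Every polynomial in $\R[u]$ is a sum of localized monomials multiplied by $G$-invariant
polynomials in $\R[u]$.
\end{lemma}

\begin{proof}
Let $\mathfrak h\subseteq\mathbb C[u]$ be the ideal generated by the homogeneous invariants of
positive degree. We show that every monomial is congruent modulo $\mathfrak h$ to a linear
combination of localized monomials of the same degree. The claim then follows by induction on the
degree and by taking real parts.

\emph{Step 1: relations from zero sums.}
Let $\omega$ be a primitive $q$-th root of unity, and define linear forms $\hat u_{o,\chi}$ by
$u_{o,x}=\sum_{\chi\in\Z_q}\omega^{\chi x}\hat u_{o,\chi}$. The unit shift multiplies
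$\hat u_{o,\chi}$ by $\omega^\chi$; we say that this form has weight $\chi$. Let
$y_i=\hat u_{o_i,\chi_i}$ for $i\le\kappa$, where the $o_i$ may repeat. We claim that
$y_1\cdots y_\kappa\in\mathfrak h$ if $(\chi_i)$ has two distinct zero-sum sets $E_1,E_2$.

In the cyclic case, $\prod_{i\in E_1}y_i$ is invariant. In the dihedral case, let $p\mapsto p^*$ be
composition with a fixed reflection, an involution that reverses weights. Put
$y^E=\prod_{i\in E}y_i^*\prod_{i\notin E}y_i$. For distinct $E,E'\in\{\emptyset,E_1,E_2\}$, the sum
$y^E+y^{E'}$ is divisible by $p+p^*$, where
$p=\prod_{i\in E\setminus E'}y_i^*\prod_{i\in E'\setminus E}y_i$. This product has weight zero and
positive degree, so $p+p^*\in\mathfrak h$. Therefore
\[
2y^\emptyset=(y^\emptyset+y^{E_1})+(y^\emptyset+y^{E_2})-(y^{E_1}+y^{E_2})\in\mathfrak h .
\]

\emph{Step 2: a vanishing polynomial.}
Call a sequence of length $\kappa$ \emph{alive} if it has at most one zero-sum set. Recursively,
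call a shorter sequence alive if more than $w$ of its one-term extensions are alive. The empty
sequence is not alive. Otherwise, choosing each term uniformly among the alive extensions would
contradict Lemma~\ref{lem:zerosum}.

For $i\le\kappa$, choose a polynomial $N_i(t_1,\dots,t_i)$ that is monic of degree $w$ in $t_i$ and
vanishes at $(\omega^{\chi_1},\dots,\omega^{\chi_i})$ whenever $(\chi_1,\dots,\chi_i)$ is alive and
$(\chi_1,\dots,\chi_{i-1})$ is not. Such a polynomial exists: each prefix prescribes at most $w$
roots, and the lower coefficients can be interpolated over the finitely many prefixes. Every alive
sequence $\chi\in\Z_q^\kappa$ has a shortest alive prefix, so $N=N_1\cdots N_\kappa$ vanishes at
$(\omega^{\chi_i})_{i\le\kappa}$. Order exponent vectors by their last differing entry. In this
monomial order, $N$ has leading term $(t_1\cdots t_\kappa)^w$.

\emph{Step 3: reduction.}
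List the factors of a monomial that is not localized, and select $\kappa$ of them,
$u_{o_1,x_1},\dots,u_{o_\kappa,x_\kappa}$ in the order of the list, with all $x_i\ge w$. Let $\Pi$
be the linear map sending $t^{x'}$ to $\prod_iu_{o_i,\,x_i'\bmod q}$. For every polynomial $P$,
\[
\Pi P=\sum_{\chi\in\Z_q^\kappa}P(\omega^{\chi_1},\dots,\omega^{\chi_\kappa})\prod_i\hat u_{o_i,\chi_i}.
\]
Take $P=N\prod_it_i^{x_i-w}$, which has leading term $t^x$. By Steps 1 and 2,
$\Pi P\in\mathfrak h$. Reducing exponents modulo $q$ can only lower them. Hence the selected
product is congruent to a combination of products with smaller position vectors. After multiplying
by the remaining factors, the same is true of the whole monomial. There are finitely many position
vectors, so repeating this step ends with localized monomials.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
(a) Choose $O_0\subseteq J$ with $s_0\le L\rho_J\le L^{1-a}$, and choose the $k$ input orbits that
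contain the fewest rays of $S$. The inequality of arithmetic and geometric means gives
$s_1\cdots s_k\le(L\rho_I)^k$. Since $2^k\le L/2$, inequality \eqref{eq:count} yields
$L^{1-a}\rho_I^k\ge1/2$. The claim follows from $L<2^{k+2}$.

(b) We may assume that $\eta<1$ and $\rho:=2^{a-1}+\eta/4<1$. Take $\delta=\eta/8$ and
$b=\min\{w,\lfloor qL^{-a}\rfloor\}$. As in the construction of universal sets in \cite{abs}, let
$R\subseteq\Z_q$ contain each element independently with probability $\rho$.

Let $E\subseteq\Z_q$ have fewer than $\kappa$ elements. A greedy choice gives at least $b/\kappa^2$
shifts $x\in\{0,\dots,b-1\}$ for which the sets $E+x$ are pairwise disjoint. The probability that,
for some such $E$, none of its $b$ shifts lies in $R$ is therefore at most
$q^\kappa\exp(-b\rho^\kappa/\kappa^2)$. For large $q$, the product $b\rho^\kappa$ is at least a
constant multiple of $q^{1-a+\log_2\rho}$, where the constant depends only on $a,\eta$ and the
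exponent is positive. So this probability tends to zero. We can thus fix $R$ with
$|R|\le(\rho+\eta/4)q$ such that every $E$ as above satisfies $E+x\subseteq R$ for some
$0\le x<b$.

Let $S$ consist of the missing rays with position less than $b$ and the input rays with position
in $\{0,\dots,2w-1\}\cup R$. Then $\rho_J\le L^{-a}$, and $\rho_I\le2^{a-1}+\eta$ for large $q$.

It remains to show that $\Rey(z_ju^\beta)\in\Vis$. After a rotation we may assume that $j$ has
position zero, and by Lemma~\ref{lem:local} that $u^\beta$ is localized. Let $E$ be the set of its
positions that are at least $w$, and choose $0\le x<b$ with $E+x\subseteq R$. Rotation by $x$
moves $j$ into $S$, moves $E$ into $R$, and keeps all other positions below $2w$. The rotated
monomial lies in $\R[z_S]$ and has the same group average.
\end{proof}

\subsection{Summary of the method}

One chooses a self-registering set, for example by Proposition~\ref{prop:simple} or
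Theorem~\ref{thm:half}(b), and computes the polynomials $P_{j,\beta}$ once. They depend only on the
acquisition geometry. A smooth reconstruction map is then trained by minimizing the sample mean of
\eqref{eq:loss}. Since the identity in Theorem~\ref{thm:loss} holds for each $f$ separately, the
expected loss and the full risk have the same minimizers over every class of such maps. This
includes smooth versions of the factorized networks of \cite{elipps}. At deployment only $y_I$ is
used.

\section{Application to Computed Tomography}\label{sec:ct}

\subsection{Optimal supervision sets}

We use the geometry of \cite{elipps}. It has the $128$ angles $\theta=l\pi/128$, $0\le l<128$, and
the $361$ detector positions $s=-180,\dots,180$, so $M=46\,208$. The group is the symmetry group
$D_4$ of the square, with $L=8$. For detector upscaling, $I$ consists of the rays with $4\mid s$.
For sparse-view reconstruction, it consists of those with $4\mid l$.

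The sector $\{0\le l\le32,\ s\ge0\}$, which is the closed version of the mask used in
\cite{elipps}, contains exactly one ray from each of the $33\cdot181=5\,973$ orbits. This is
$12.9\%$ of the sinogram. The free orbits are the $5\,580$ with $1\le l\le31$ and $s\ge1$. These
descriptions give the orbit counts in Table~\ref{tab:ct}.

\begin{table}[htb]
\centering
\caption{Smallest self-registering sets for the two CT tasks.}\label{tab:ct}
\begin{tabular}{lcccc}
\toprule
Task & $|I|$ & Orbits in $I$ (free) & Orbits in $J$ (free) & Minimal $|S|$\\
\midrule
Detector upscaling & $11\,648$ & $1\,518$ ($1\,395$) & $4\,455$ ($4\,185$) & $14\,585$ ($31.6\%$)\\
Sparse view        & $11\,552$ & $1\,629$ ($1\,260$) & $4\,344$ ($4\,320$) & $14\,267$ ($30.9\%$)\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}[Minimal supervision for $D_4$]\label{prop:ct}
The smallest self-registering set has $14\,585$ rays for detector upscaling and $14\,267$ rays for
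sparse-view reconstruction.
\end{proposition}

\begin{proof}
Taking one ray from each orbit in $J$ and all but one from each orbit in $I$ gives these numbers,
and Proposition~\ref{prop:simple} applies. Conversely, let $S$ be self-registering. It meets every
orbit in $J$. Let $s_0\ge1$ be the least number of its rays in a free orbit in $J$, and apply
Lemma~\ref{lem:count} to that orbit.

If $s_0=1$, then $S$ omits at most one ray of each input orbit, which gives the stated bounds. If
$s_0=2$, the case $k=2$ gives $s_1s_2\ge20$ for any two free input orbits. All but at most one of
them therefore contain at least five rays of $S$. Thus $|S|\ge2\cdot4185+5\cdot1394=15\,340$ for
the first task and $|S|\ge2\cdot4320+5\cdot1259=14\,935$ for the second. If $s_0=3$, the case $k=1$
gives $s_1\ge3$ for every free input orbit, so $|S|\ge3\cdot5580=16\,740$. If $s_0\ge4$, then
$|S|\ge4\cdot4185=16\,740$.
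\end{proof}

In particular, the sector mask is not self-registering. With registered scans it allows excess
risk $n^{-1+o(1)}$ by Remark~\ref{rem:registered}. With unregistered scans, its minimax excess risk
is $n^{-\Theta(1/\log\log n)}$ on every set $\KK$ as in Theorem~\ref{thm:rates}(c).

\subsection{Scope of the results}

The lower bounds use \ref{cond:prior}, which admits every invariant law on a set with nonempty
interior. This corresponds to a forward operator of full row rank, the case expected in
\cite{elipps}. Range conditions or low-dimensional signal models may permit smaller sets. The
rates and the converse are proved for Gaussian noise; for photon counts we prove only the exact
loss.

The rates are asymptotic at fixed dimension and noise level, and their constants depend on both.
When the overlap is large and nearly noise-free, direct alignment can have negligible bias at
realistic sample sizes. The loss \eqref{eq:loss} is inexpensive for a single reflection, but in
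general it involves derivatives whose order grows with $L$, and its variance may be large. We
report no numerical experiments.

\section{Conclusion}

Exact learning from partial self-supervision is possible without registering the two scans. It is
possible precisely for self-registering supervision sets, and the same property separates an
almost parametric rate from one that is slower than every power of the sample size. The cost of
dropping registration is paid in the overlap of the scans. For large groups of planar rotations
and reflections, the fraction of the input that has to be measured again tends to one half, or to
$2^{a-1}$ if only a fraction $L^{-a}$ of the missing rays is supervised.

The lower bound in this law holds for every finite group, and we do not know whether every
sequence of groups attains it. Further open questions are exact losses of small variance and the
case of continuously distributed poses.

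\begin{thebibliography}{99}\small
\bibitem{elipps} B.~Walder, M.~Haltmeier, L.~Neumann, N.~Gruber, and G.~Hwang. ELIPPS: Exact
learning for inverse problems from partial self-supervision. arXiv:2609.23683, 2026.
\bibitem{local} B.~Walder, D.~Toader, R.~Nuster, G.~Paltauf, P.~Burgholzer, G.~Langer, L.~Krainer,
and M.~Haltmeier. Locally-supervised global image restoration. arXiv:2511.01998, 2025.
\bibitem{n2n} J.~Lehtinen, J.~Munkberg, J.~Hasselgren, S.~Laine, T.~Karras, M.~Aittala, and
T.~Aila. Noise2Noise: Learning image restoration without clean data. In \emph{ICML}, 2018.
\bibitem{decolearn} W.~Gan, Y.~Sun, C.~Eldeniz, J.~Liu, H.~An, and U.~S. Kamilov.
Deformation-compensated learning for image reconstruction without ground truth.
arXiv:2107.05533, 2021.
\bibitem{splitting} V.~Sechaud, J.~Scanvic, Q.~Barth\'elemy, P.~Abry, and J.~Tachella. Equivariant
splitting: Self-supervised learning from incomplete data. arXiv:2510.00929, 2025.
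\bibitem{survey} J.~Tachella and M.~Davies. Self-supervised learning from noisy and incomplete
data. arXiv:2601.03244, 2026.
\bibitem{orbit} A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry, and A.~S. Wein.
Estimation under group actions: recovering orbits from invariants.
\emph{Appl. Comput. Harmon. Anal.}, 66, 2023.
\bibitem{balanov} A.~Balanov, T.~Bendory, and D.~Edidin. Group-invariant moments under tomographic
projections. arXiv:2604.08330, 2026.
\bibitem{yun} H.~Yun, A.~Caponera, and V.~M. Panaretos. Low-dose tomography of random fields and
the problem of continuous heterogeneity. arXiv:2507.10220, 2025.
\bibitem{kergin} P.~Kergin. A natural interpolation of $C^K$ functions.
\emph{J. Approx. Theory}, 29, 1980.
\bibitem{micchelli} C.~A. Micchelli. A constructive approach to Kergin interpolation in $\R^k$:
multivariate B-splines and Lagrange interpolation. \emph{Rocky Mountain J. Math.}, 10, 1980.
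\bibitem{schmid} B.~J. Schmid. Finite groups and invariant theory. In \emph{Topics in Invariant
Theory}, Lecture Notes in Math. 1478. Springer, 1991.
\bibitem{kohls} M.~Kohls and M.~Sezer. On the top degree of coinvariants. arXiv:1211.1876, 2012.
\bibitem{stein} C.~M. Stein. Estimation of the mean of a multivariate normal distribution.
\emph{Ann. Statist.}, 9, 1981.
\bibitem{aragam} B.~Aragam and W.~M. Tai. Tight bounds on the hardness of learning simple
nonparametric mixtures. In \emph{COLT}, 2023. arXiv:2203.15150.
\bibitem{wuyang} Y.~Wu and P.~Yang. Polynomial methods in statistical inference: theory and
practice. \emph{Found. Trends Commun. Inf. Theory}, 17, 2020.
\bibitem{erdos} P.~Erd\H{o}s and A.~R\'enyi. Probabilistic methods in group theory.
\emph{J. Analyse Math.}, 14, 1965.
\bibitem{olson} J.~E. Olson. A combinatorial problem on finite abelian groups, II.
\emph{J. Number Theory}, 1, 1969.
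\bibitem{lex} B.~Felszeghy, B.~R\'ath, and L.~R\'onyai. The lex game and some applications.
\emph{J. Symbolic Comput.}, 41, 2006.
\bibitem{abs} N.~Alon, B.~Bukh, and B.~Sudakov. Discrete Kakeya-type problems and small bases.
\emph{Israel J. Math.}, 174, 2009.
\end{thebibliography}

\end{document}
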